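# Sublinear-Time Posterior Sampling of Variance Components in Large Crossed Mixed Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subset-based algorithms for crossed mixed effects models aim to reproduce the full-data posterior without reading the full data. We determine for which parameters this is possible. For a table with $n$ rows and columns in total and $N$ observed cells, we sample the posterior of the row and column variances to total variation error $\varepsilon$ in expected time $\widetilde O(\min\{n/\varepsilon,\sqrt{nN}\})$. The missing pattern and the covariates are arbitrary, subject to mild identifiability conditions. The other parameters are unknown, and there is no preliminary pass through the data. For dense tables we find the optimal cost up to logarithmic factors: it is $N^{1/2}$ for errors above $N^{-1/4}$ and jumps to $N^{3/4}$ for errors below. In contrast, sampling the error variance, or even the intercept, requires reading essentially all of the data in the worst case. The main tool is an unbiased stochastic gradient of the full-data log-posterior, whose size is controlled by a maximum principle on the graph of observed cells.

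## 1 Introduction

Ratings of items by customers, and many other large datasets, take the form of a two-way table with most entries missing. The standard model for such a table is the crossed mixed effects model

$$
Y_{ij}=x_{ij}^\top b+\alpha_i+\beta_j+e_{ij},\qquad 
\alpha_i\sim N(0,\sigma_\alpha^2),\quad \beta_j\sim N(0,\sigma_\beta^2),\quad e_{ij}\sim N(0,\sigma_e^2), \tag{1}
$$

with independent random terms, $R$ rows, $C$ columns and $N$ observed cells. We write $n=R+C$. The variances $\sigma_\alpha^2$ and $\sigma_\beta^2$ measure the heterogeneity of customers and of items, and they govern the shrinkage in predictions.

Classical likelihood and Gibbs sampling methods for (1) can cost $N^{3/2}$ operations (Gao and Owen, 2017), and much work has aimed at linear cost. Frequentist solutions include moment estimators (Gao and Owen, 2017, 2020) and backfitting (Ghosh et al., 2022). Bayesian solutions include collapsed Gibbs samplers (Papaspiliopoulos et al., 2020, 2023) and conjugate gradient samplers (Pandolfi et al., 2024). All of these read every cell, and the guarantees for the samplers depend on the missing pattern.

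Subsampling methods, such as stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011), promise more. For independent data their gains are known to be limited, because cheaper iterations are offset by slower mixing or larger bias (Nagapetyan et al., 2017; Johndrow et al., 2020). Mixed models with independent groups can be subsampled group by group (Baek et al., 2024), but a crossed table has no such groups.

Zhang and Li (2022) proposed the pigeonhole SGLD, which estimates gradients from random submatrices. Their work raises two questions. The first is how to construct an unbiased gradient from a dependent subset. This remains open, since the submatrix gradient is biased (Section 3.3). The second is whether any subset-based algorithm can recover the posterior with less total work than one pass through the data.

We answer both questions. We construct an unbiased gradient for arbitrary missing patterns, and use it to sample the full-data posterior of $(\sigma_\alpha^2,\sigma_\beta^2)$ in expected time $\widetilde O(\min\{n/\varepsilon,\sqrt{nN}\})$. To our knowledge, this is the first sampler for (1) with a sublinear total cost. We also prove lower bounds that apply to all algorithms. For dense tables, with $N\asymp n^2$, the worst-case number of cells that must be read is as follows, up to logarithmic factors.

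| Marginal posterior | Total variation error | Optimal cost |
|---|---|---|
| $(\sigma_\alpha^2,\sigma_\beta^2)$ | $N^{-1/4}\ll\varepsilon\le 1/3$ | $N^{1/2}$ |
| $(\sigma_\alpha^2,\sigma_\beta^2)$ | $N^{-O(1)}\le\varepsilon\ll N^{-1/4}$ | $N^{3/4}$ |
| $\sigma_e^2$, or the intercept | small constant | $N$ |

In the first two rows, the same bounds hold for running time. In the hard examples the intercept has a posterior as wide as those of $\sigma_\alpha^2$ and $\sigma_\beta^2$, so posterior width alone does not explain the gain.

Several of our tools are known. Random truncation of a telescoping sum follows Rhee and Glynn (2015). Strathmann et al. (2015) applied it to nested subsets to estimate posterior expectations, which is the closest precedent for our gradient. Randomized traces in Gaussian scores follow Hutchinson (1990) and Stein et al. (2013). The link between two-way models and graph Laplacians appears in Jochmans and Weidner (2019). Our rejection step adapts the Poisson estimator (Beskos et al., 2006), in the form used with stochastic gradients by Chen et al. (2026). The new ingredients are a bound on the information lost by subsampling that holds for every missing pattern, the coupling of subset posteriors built on it, and the lower bounds.

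Section 2 specifies the priors and the access to the data. Section 3 presents the algorithms, Section 4 states the theorems, and Section 5 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Model Setup and Prior Specification

Let $\Omega$ be the set of observed cells. A *level* is a row or a column, and $d_v$ is the number of observed cells at level $v$. After transposing the table if necessary, $R\ge C$. We put $L=\log N$.

As in Zhang and Li (2022), the prior on $b\in\mathbb R^p$ is flat, and the three variances have independent inverse gamma priors with fixed hyperparameters. Let $\eta=(\eta_\alpha,\eta_\beta,\eta_e)$ be the vector of log-variances, with prior density $\pi(\eta)$. The symbols $\partial_\alpha,\partial_\beta,\partial_e$ denote derivatives in these coordinates.

For $S\subseteq\Omega$, the model reads
$$y_S=X_Sb+Z_Su+e_S,$$
where $u=(\alpha,\beta)\in\mathbb R^n$ and $Z_S$ is the incidence matrix of cells and levels. Let $M_S$ be the orthogonal projection onto $\ker X_S^\top$, and let $\nu_S$ be its rank. The law of $M_Sy_S$ does not involve $b$. Its log-density $\ell_S(\eta)$ is the restricted log-likelihood. Integrating out $b$ gives
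$$\pi(\eta\mid Y)\propto\pi(\eta)\exp\{\ell_\Omega(\eta)\}.$$
Our target $\Pi$ is the marginal law of $(\eta_\alpha,\eta_\beta)$ under this posterior.

We use the standard query model for graphs (Kaufman et al., 2004). Each level has an unsorted list of its observed cells. An algorithm knows $R,C,N$, and one query returns any one of the following:

- the length of a list;
- the cell at a given position of a list, with its response and covariates;
- whether a given cell $(i,j)$ is observed and, if so, its response and covariates.

The *design* consists of $\Omega$, the covariates and the order of the lists. It does not depend on the responses. Running time counts queries, operations on real numbers and draws of standard random variables.

## 3 Stochastic Gradient Sampling for Crossed Mixed Effects Models

The sampler starts from a moment estimator $\hat\eta$, constructed in Lemma S.2, which takes $\widetilde O(n)$ time. It then works in local coordinates $z\in\mathcal K=[-L^2,L^2]^3$.

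### 3.1 Stochastic Gradients for General and Dense Tables

Let $k^*$ be the smallest power of two with $k^*n\ge N$. For $k=4,8,\dots,k^*$, let $S_k$ consist of the first $k$ cells of every list, together with the first $kn$ cells of the concatenated row lists. Shorter lists are taken whole. These sets are nested, and
$$S_{k^*}=\Omega,\qquad kn/2\le|S_k|\le2kn,\qquad k^*\le 2N/n\le2C .$$
We abbreviate the subscript $S_k$ to $k$.

Let $q_k(\eta)$ be the quadratic form in $-2\ell_k(\eta)$; see Section S1. Each subset has its own center and scale for the error variance:

$$
\tau_k=\hat\eta_e+\log\frac{q_k(\hat\eta)}{\nu_k},\qquad
\eta^k(z)=\Big(\hat\eta_\alpha+\frac{z_1}{\sqrt R},\ \hat\eta_\beta+\frac{z_2}{\sqrt C},\ \tau_k+\frac{z_3}{\sqrt{\nu_k}}\Big). \tag{2}
$$

Define
$$f_k(z)=\ell_k(\eta^k(z))+\log\pi(\eta^k(z)),\qquad f=f_{k^*}.$$
Thus $f$ is the full-data log-posterior in local coordinates. The first two coordinates of (2) do not depend on $k$. Converting $z$ into $(\eta_\alpha,\eta_\beta)$ therefore needs no further data.

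The formula for $\nabla f_k$ involves sparse linear systems and two traces $\operatorname{tr}(P_aV_k)$, $a\in\{\alpha,\beta\}$. Here $V_k$ is the conditional covariance of the standardized random effects, and $P_\alpha,P_\beta$ project onto the row and column coordinates. Let $\hat g_k(z,w)$ be the result of replacing each trace by $w^\top P_aV_kP_aw$.

> **Algorithm 1: Stochastic gradient for an arbitrary missing pattern.**
>
> **Input:** $z\in\mathcal K$ and $\varepsilon$. Let $k_\varepsilon$ be the smaller of $k^*$ and the first power of two exceeding $L^{10}/\varepsilon^2$.
>
> (a) Draw $w\sim N(0,I_n)$ and independent $J_k\sim\text{Bernoulli}(k^{-1/2})$ for $k=8,16,\dots,k_\varepsilon$.
>
> (b) Evaluating only the terms with $J_k=1$, return
> $$G(z)=\hat g_4(z,w)+\sum_{k=8,16,\dots,k_\varepsilon}\sqrt k\,J_k\,\{\hat g_k(z,w)-\hat g_{k/2}(z,w)\}.$$

Given the data, $\mathbb E\,G(z)=\nabla f_{k_\varepsilon}(z)$. When $k_\varepsilon=k^*$, this is exactly the full-data gradient.

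Call a design *$\kappa$-dense* if $d_v\ge\kappa n$ for every level $v$. Such designs admit a cheaper gradient with a small bias.

> **Algorithm 2: Stochastic gradient for a dense table.**
>
> (a) Draw two cells independently and uniformly from each row. This gives responses $y',y''\in\mathbb R^R$ and covariate matrices $X',X''$.
>
> (b) Let $M'$ project onto the orthogonal complement of the columns of $X'$ and $X''$. Put $T_\alpha=y'^\top M'y''$. Obtain $T_\beta$ in the same way from the columns.
>
> (c) With $\eta_\alpha,\eta_\beta$ given by (2), return
> $$G(z)=\Big(\frac{e^{-\eta_\alpha}T_\alpha-R+2\partial_\alpha\log\pi}{2\sqrt R},\ \frac{e^{-\eta_\beta}T_\beta-C+2\partial_\beta\log\pi}{2\sqrt C},\ -\frac{z_3}2\Big).$$

### 3.2 From Stochastic Gradients to Posterior Draws

Take $G$ from either algorithm, and replace it by zero whenever $\|G\|>L^4$. Let $\hat F(z)$ denote the average of $\lceil L^{14}\rceil$ independent copies of $z^\top G(Uz)$, with $U$ uniform on $[0,1]$. This estimates $f(z)-f(0)$. Write $[x]_0^1$ for $x$ clipped to $[0,1]$.

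> **Algorithm 3: Sampler for the row and column variances.**
>
> (a) Compute $\hat\eta$. Take a grid of $O(L^{18})$ points of $\mathcal K$ that comes within $L^{-4}/4$ of every point. Let $F^*$ be one plus the maximum of $\hat F$ over the grid.
>
> (b) Draw $z$ uniformly from $\mathcal K$, draw $J\sim\text{Poisson}(2)$, and draw independent copies $\hat F_0,\dots,\hat F_J$ of $\hat F(z)$. Accept $z$ with probability
> $$\big[e^{\hat F_0-F^*}\big]_0^1\ \prod_{i=1}^J\Big[\frac{1+\hat F_i-\hat F_0}{2}\Big]_0^1 .$$
>
> (c) Repeat (b) until acceptance, and return $(\hat\eta_\alpha+z_1/\sqrt R,\ \hat\eta_\beta+z_2/\sqrt C)$.
>
> If $\hat\eta$ is undefined, or if $\lceil L^{20}\rceil$ proposals are rejected, return an arbitrary value.

### 3.3 Validity of the Stochastic Gradients

Rescaling the gradient of a submatrix does not give an unbiased estimator. Consider a complete table with only an intercept, and let $\bar Y$ be its mean. The full-data gradient in $b$, and the expectation of $N/(rc)$ times the gradient from a random $r\times c$ submatrix, are respectively
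$$\frac{N(\bar Y-b)}{\sigma_e^2+C\sigma_\alpha^2+R\sigma_\beta^2}
\qquad\text{and}\qquad
\frac{N(\bar Y-b)}{\sigma_e^2+c\sigma_\alpha^2+r\sigma_\beta^2}.$$
For fixed $r$ and $c$, they differ by a factor of order $n$. The convergence proof of Zhang and Li (2022, Lemma S.6) treats the submatrix gradient as unbiased, so we do not use that result.

Our subset likelihoods are not rescaled at all. Every cell omitted from $S_k$ joins two levels whose effects $S_k$ already determines to variance $O(1/k)$. A maximum principle shows that this uncertainty is not amplified at any other level. Together with the recentering in (2), this gives
$$\hat g_k-\hat g_{k/2}=\widetilde O(k^{-1/2}).$$
We can therefore evaluate this difference with probability only $k^{-1/2}$ and still keep $G$ of polylogarithmic size. The expected cost of that term is $\widetilde O(n\sqrt k)$.

## 4 Convergence and Complexity Analysis

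**Assumption 1.** Every row has at least two observed cells, and every column has at least one. Moreover $R\ge C\ge L^5$ and $N\ge4n$. The matrix $X_\Omega$ has full column rank $p$, and $p$ is bounded by a constant.

No balance, connectivity or randomness of the missing pattern is required. The covariates need not be bounded or well conditioned.

**Assumption 2.** The data follow (1), with arbitrary coefficients $b_0$ and with log-variances $\eta_0\in[-\Lambda,\Lambda]^3$ for a constant $\Lambda>0$.

Fix $\gamma>0$ and $\kappa>0$. Constants may depend on $\gamma,\kappa,\Lambda$, the bound on $p$ and the priors, but not otherwise on the design. The symbol $\lesssim$ hides such constants, while $\widetilde O$ and $\widetilde\Theta$ also hide powers of $L$. All statements are for sufficiently large $N$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cL^2}$ for a constant $c>0$.

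**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $N^{-\gamma}\le\varepsilon\le1/3$. The following hold with overwhelming probability over $Y$.*

*(i) For every $k$, the marginal law of $(\eta_\alpha,\eta_\beta)$ under the subset posterior proportional to $\pi e^{\ell_k}$ is within $O(L^4/\sqrt k)$ of $\Pi$ in total variation.*

*(ii) Given $Y$, the output of Algorithm 3 with the gradient of Algorithm 1 is within $\varepsilon/2$ of $\Pi$ in total variation. The expected running time is*
$$\widetilde O\big(\min\{n/\varepsilon,\ \sqrt{nN}\}\big).$$

*(iii) If the design is $\kappa$-dense and $\varepsilon\ge L^7/\sqrt n$, the gradient of Algorithm 2 gives the same accuracy in expected time $\widetilde O(n)$.*

*The running time bounds hold for every $Y$.*

Part (i) says that an unweighted subset with polylogarithmically many cells per level, on average, already reproduces $\Pi$ asymptotically. That bound gives error $\varepsilon$ from $\widetilde O(n/\varepsilon^2)$ cells. Part (ii) improves this to $n/\varepsilon$, and its cost stays at $\widetilde O(\sqrt{nN})$ for every inverse polynomial error.

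For the lower bounds, fix a class of designs and a marginal posterior. An algorithm is an *$\varepsilon$-sampler* if the total variation distance between that posterior and the law of the output given $Y$ has expectation at most $\varepsilon$. This must hold for every design in the class and all parameters allowed by Assumption 2. Its *cost* is its largest expected number of queries.

**Theorem 2.**

*(i) For every design satisfying Assumption 1, even one known in advance, a $1/3$-sampler for $\Pi$ has cost $\gtrsim n/L^2$. A $1/3$-sampler for the posterior of $\sigma_e^2$ has cost $\gtrsim N/L^2$.*

*(ii) For integers $g\ge1$ and $d\ge6$, there is a class $\mathcal D(g,d)$ of intercept-only designs with*
$$n=6gd,\qquad N=g(4d^2+d),\qquad d\le d_v\le2d+1,$$
*on which every $\varepsilon$-sampler for $\Pi$ with $\varepsilon\le L^{-10}/\sqrt n$ has cost $\gtrsim N/(L^7\sqrt n)$.*

*(iii) On $\mathcal D(1,d)$, every $10^{-3}$-sampler for the posterior of the intercept has cost $\gtrsim N$.*

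The designs in $\mathcal D(1,d)$ are $1/6$-dense, and all $\kappa$-dense designs have $N\asymp n^2$. The two theorems therefore match on dense tables.

**Corollary 1.** *Let $\kappa\le1/6$, and let $n$ be a multiple of six. On the $\kappa$-dense designs with $n$ levels that satisfy Assumption 1, the least cost of an $\varepsilon$-sampler for $\Pi$, in queries or in time, is*
$$
\begin{cases}
\widetilde\Theta(N^{1/2}) & \text{if }\ n^{-1/2}\log^{8}n\le\varepsilon\le1/3,\\
\widetilde\Theta(N^{3/4}) & \text{if }\ n^{-\gamma}\le\varepsilon\le n^{-1/2}\log^{-11}n .
\end{cases}
$$

The jump is caused by a few cells joining two otherwise separate blocks. These cells move $\Pi$ by about $n^{-1/2}$, and they move the posterior of the intercept by a constant amount. A sampler that is more accurate than this must search for them. Parts (ii) and (iii) of Theorem 2 thus rely on the missing pattern being unknown and the lists being unsorted.

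## 5 Discussion

In the crossed model, subsampling gives a polynomial saving over a single pass for the row and column variances whenever $N\ge n^{1+c}$. It gives no such saving for the error variance or, in the worst case, for the intercept.

Three limitations remain. First, for sparse tables at high accuracy there is a gap between the lower bound $n+N/\sqrt n$ and the upper bound $\sqrt{nN}$. Second, the powers of $\log N$ in Algorithm 3 are large, and we report no numerical experiments. Theorem 1(i) is the part most directly usable in practice. Third, the proofs assume a correctly specified Gaussian model with two factors. The maximum principle uses diagonal dominance, which fails with three factors, and categorical responses would need a replacement for our calculations with quadratic forms.

---

# Supplementary Material

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathbb P_\eta$ for the law of the model at $\eta$. Probabilities without a subscript refer to $\eta_0$.

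We use one concentration inequality repeatedly. Let $\omega\sim N(0,\Gamma)$, let $W$ be symmetric, and put $W'=\Gamma^{1/2}W\Gamma^{1/2}$. With probability at least $1-4e^{-L^2}$,

$$|\omega^\top W\omega-\operatorname{tr}W'|\le4L\|W'\|_F+4L^2\|W'\|. \tag{S.1}$$

This is Lemma 1 of Laurent and Massart (2000), applied to the positive and negative parts of $W'$.

## S1 Formulas for the Gradients

Put $n_\alpha=R$, $n_\beta=C$ and $D=\operatorname{diag}(\sigma_\alpha^2I_R,\sigma_\beta^2I_C)$. Define
$$A_S=\sigma_e^{-2}D^{1/2}Z_S^\top M_SZ_SD^{1/2},\qquad V_S=(I+A_S)^{-1},\qquad m_S=\sigma_e^{-2}V_SD^{1/2}Z_S^\top M_Sy_S,$$
$$q_S=\min_{u}\big\{\sigma_e^{-2}\|M_S(y_S-Z_Su)\|^2+u^\top D^{-1}u\big\}.$$
The minimum is attained at $u=D^{1/2}m_S$. Up to a constant,
$$\ell_S=-\tfrac12\{\nu_S\eta_e+\log\det(I+A_S)+q_S\}.$$

For $a\in\{\alpha,\beta\}$, differentiation gives

$$\partial_aq_S=-\|P_am_S\|^2,\quad \partial_eq_S=\|m_S\|^2-q_S,\quad \partial_eV_S=V_S(I-V_S),\quad \partial_em_S=-V_Sm_S, \tag{S.2}$$

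$$\partial_a\ell_S=\tfrac12\{\|P_am_S\|^2+\operatorname{tr}(P_aV_S)-n_a\},\qquad \partial_e\ell_S=\tfrac12(q_S-\nu_S)-\partial_\alpha\ell_S-\partial_\beta\ell_S. \tag{S.3}$$

Under $\mathbb P_\eta$, the vector $\xi=D^{-1/2}u$ has law $N(m_S,V_S)$ given $M_Sy_S$, and $m_S\sim N(0,I-V_S)$. Writing $s_a=\frac12(\|P_a\xi\|^2-n_a)$, we obtain

$$\partial_a\ell_S=\mathbb E_\eta(s_a\mid M_Sy_S),\qquad \operatorname{Var}_\eta(\partial_a\ell_S)=\tfrac12\|P_a(I-V_S)P_a\|_F^2 . \tag{S.4}$$

**Computation.** We use the following theorem of Spielman and Teng (2014). Given a symmetric, weakly diagonally dominant, positive semidefinite matrix $Q$ with $m$ nonzero entries and a vector $x$, one can compute $Q^+x$ to relative error $\delta$ in the $Q$-norm in expected time $O(m\log^{O(1)}m\,\log(1/\delta))$. Capping the time and repeating reduces the failure probability to $e^{-L^2}$ at a polylogarithmic extra cost.

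Gram–Schmidt gives an orthonormal basis $O$ of the range of $X_S$, and hence $M_Sy_S$, in time $O(|S|)$. The matrix
$$Q=D^{-1}+\sigma_e^{-2}Z_S^\top Z_S$$
is strictly diagonally dominant. It differs from $D^{-1/2}V_S^{-1}D^{-1/2}$ by a matrix of rank at most $p$.

By the Woodbury formula, multiplication by $V_S$ needs $O(1)$ solves with $Q$ and the inverse of $\sigma_e^2O^\top\operatorname{Cov}_\eta(y_S)^{-1}O$. For bounded $\eta$, these matrices have condition numbers $N^{O(1)}$. Also $\|M_Sy_S\|\le N$ and $\|w\|\le N$ w.o.p. Thus $\tau_k$ and $\hat g_k(z,w)$ can be computed to any fixed inverse polynomial accuracy in time $\widetilde O(kn)$. We take this accuracy small enough to be absorbed in the error terms below.

## S2 Proof of Theorem 1

### S2.1 Technical Lemmas on the Subset Posteriors

**Lemma S.1.** *Let $\|\eta\|_\infty\le\Lambda+1$, let $k\ge1$ be an integer, and let $S\subseteq S'\subseteq\Omega$. Suppose that $S$ contains at least $\min(k,d_v)$ cells of every level $v$. Then $0\preceq V_S-V_{S'}\preceq I$, and*
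$$\mathbb E_\eta(\partial_a\ell_{S'}-\partial_a\ell_S)^2\le\operatorname{tr}\{P_a(V_S-V_{S'})\}\lesssim n_a/k+1 .$$
*If $d_v\ge k$ for every $v$, then also $\mathbb E_\eta(s_a-\partial_a\ell_S)^2\lesssim n_a/k+1$.*

*Proof.* A vector in $\ker X_S^\top$, extended by zeros, lies in $\ker X_{S'}^\top$. Hence $M_Sy_S$ is a function of $M_{S'}y_{S'}$, which gives the matrix inequalities. By (S.4), the mean square difference of the scores is the difference of their variances. This equals
$$\tfrac12\operatorname{tr}\{P_a(V_S-V_{S'})P_a\cdot P_a(2I-V_S-V_{S'})P_a\}\le\operatorname{tr}\{P_a(V_S-V_{S'})\}.$$
The same calculation with $V_{S'}$ replaced by zero gives $\mathbb E_\eta(s_a-\partial_a\ell_S)^2\le\operatorname{tr}(P_aV_S)$.

We next remove the covariates. Let $r=Z_\Omega u+e$, and let $V_S^\circ=\operatorname{Cov}(\xi\mid r_S)$, which is $V_S$ with $M_S$ replaced by $I$. The matrix $V_S-V_S^\circ$ lies between $0$ and $I$ and has rank at most $p$. Moreover $V_{S'}\succeq V_\Omega^\circ$. Therefore
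$$\operatorname{tr}\{P_a(V_S-V_{S'})\}\le p+\operatorname{tr}\{P_a(V_S^\circ-V_\Omega^\circ)\},$$
and it suffices to prove, for every level $v$, that

$$\operatorname{Var}(u_v\mid r_S)-\operatorname{Var}(u_v\mid r_\Omega)\lesssim1/k. \tag{S.5}$$

Suppose that $v$ has $k$ cells in $S$. Their other levels are distinct, so the average of $r$ over them estimates $u_v$ with mean square error $O(1/k)$. Hence

$$\operatorname{Var}(u_v\mid r_S)\lesssim1/k. \tag{S.6}$$

This already proves the last assertion of the lemma.

Let $H=\{v:d_v>k\}$. Then (S.6) gives (S.5) for $v\in H$. Every cell outside $S$ has both of its levels in $H$, so $r_{\Omega\setminus S}$ is independent of $u$ given $(u_H,r_S)$. It follows that
$$\operatorname{Var}(u_v\mid r_\Omega)\ge\operatorname{Var}(u_v\mid u_H,r_S).$$
The left side of (S.5) is therefore at most
$$\operatorname{Var}\{\mathbb E(u_v\mid u_H,r_S)\mid r_S\}.$$

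Given $r_S$, the precision matrix of $u$ is the matrix $Q$ of Section S1. Thus $\mathbb E(u_{H^c}\mid u_H,r_S)$ equals $\Xi u_H$ plus a function of $r_S$, where $\Xi=-Q_{H^cH^c}^{-1}Q_{H^cH}$.

We claim that every row of $\Xi$ has absolute sum at most one. Take $\|x_H\|_\infty\le1$ and put $x_{H^c}=\Xi x_H$. If $\|x\|_\infty>1$, the maximum is attained at some $v\in H^c$. There $(Qx)_v=0$, so
$$Q_{vv}|x_v|\le\sum_{v'\ne v}|Q_{vv'}|\,|x_{v'}|<Q_{vv}|x_v|,$$
a contradiction. This proves the claim.

By the triangle inequality, the conditional standard deviation of $(\Xi u_H)_v$ is at most the largest conditional standard deviation of an effect in $H$. Now (S.6) gives (S.5). ∎

Define the boxes
$$\mathcal B_k(t)=\Big\{\eta:\ |\eta_\alpha-\eta_{0\alpha}|\le\frac t{\sqrt R},\ \ |\eta_\beta-\eta_{0\beta}|\le\frac t{\sqrt C},\ \ |\eta_e-\eta_{0e}|\le\frac t{\sqrt{\nu_k}}\Big\}.$$
They decrease with $k$. Since $C\ge L^5$, the diameter of $\mathcal B_4(2L^2)$ tends to zero.

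**Lemma S.2.** *There are a constant $K$ and an estimator $\hat\eta$, computable in time $\widetilde O(n)$, such that w.o.p. $\hat\eta\in\mathcal B_4(KL)$. Moreover, w.o.p. and for every $k$, the distribution proportional to $\pi e^{\ell_k}$ gives mass at most $e^{-cL^2}$ to the complement of $\mathcal B_k(KL)$.*

*Proof.* We use mean squares in the manner of Henderson (1953). For a subspace $U\subseteq\mathbb R^S$ with orthogonal projection $P_U$, let
$$\mathrm{MS}(U)=\min_b\|P_U(y_S-X_Sb)\|^2/\dim U.$$
Suppose that $\operatorname{Cov}_\eta(P_Ur_S)$ has trace $\vartheta\dim U$ and norm at most $2\vartheta$, and that $\dim U\ge L^2$. Minimizing over $b$ replaces $U$ by a nonrandom subspace of codimension at most $p$. By (S.1),

$$\mathrm{MS}(U)/\vartheta=1+O(L/\sqrt{\dim U}) \tag{S.7}$$

w.o.p. under $\mathbb P_\eta$, uniformly over all $\eta\in\mathbb R^3$. We apply this to three subspaces.

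1. Take the first two cells of each row. Let $U_1$ consist of the vectors that sum to zero within each column, so that $\dim U_1\ge2R-C\ge R$. The column effects cancel. The covariance has norm at most $2\sigma_\alpha^2+\sigma_e^2$. Cells in one column have distinct rows, so the trace condition holds with $\vartheta_1=\sigma_\alpha^2+\sigma_e^2$.

2. Take the first cell of each column. If at least $C/3$ of these are alone in their rows, let $U_2$ be spanned by those cells, so that $\vartheta_2=\sigma_\alpha^2+\sigma_\beta^2+\sigma_e^2$. Otherwise let $U_2$ consist of the vectors that sum to zero within each row, so that $\vartheta_2=\sigma_\beta^2+\sigma_e^2$. In both cases $\dim U_2\ge C/3$ and the covariance is $\vartheta_2P_{U_2}$.

3. Let $U_3=\ker Z_k^\top$. Then $\dim U_3\ge|S_k|-n\gtrsim\nu_k$, and the covariance is $\vartheta_3P_{U_3}$ with $\vartheta_3=\sigma_e^2$.

Take $k=4$, solve the three linear equations $\mathrm{MS}(U_i)=\vartheta_i$ for the variances, and take logarithms. By (S.7), the result lies in $\mathcal B_4(KL)$ w.o.p.

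The first two mean squares cost $O(n)$ operations. For the third, $Z_4^\top Z_4$ is weakly diagonally dominant, so $P_{U_3}$ can be applied to high accuracy in time $\widetilde O(n)$. The rank of $Z_4$ is $n$ minus the number of connected components of the graph $S_4$. To avoid ill conditioning, we replace the numerator of $\mathrm{MS}(U_3)$ by
$$\min_b\big\{\|P_{U_3}(M_4y_4-Ob)\|^2+N^{-3}\|b\|^2\big\}.$$
This is at least the exact numerator. Taking $b=-O^\top r_{S_4}$ shows that it is at most $\|P_{U_3}r_{S_4}\|^2+N^{-3}\|r_{S_4}\|^2$. Hence it still satisfies (S.7) under $\eta_0$. This defines $\hat\eta$.

For the posterior we use the testing argument of Schwartz (1965). Fix $k$, and let $\mathcal A$ be the event that the three exact mean squares satisfy (S.7) with the values $\vartheta_i(\eta_0)$. This event depends only on $M_ky_k$.

If $K$ is large and $\eta\notin\mathcal B_k(KL)$, then $\mathcal A$ is disjoint from the corresponding event for $\eta$. Thus $\mathbb P_\eta(\mathcal A)\le e^{-cL^2}$, and
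$$\mathbb E\Big[1_{\mathcal A}\int_{\mathcal B_k(KL)^c}e^{\ell_k(\eta)-\ell_k(\eta_0)}\pi(\eta)\,d\eta\Big]\le e^{-cL^2}.$$

On the ball of radius $1/N$ about $\eta_0$, we have $\|m_k\|^2\le q_k(\eta)\lesssim q_k(\eta_0)$, and $q_k(\eta_0)\sim\chi^2_{\nu_k}$. By (S.3), w.o.p. $\|\nabla\ell_k\|\lesssim N$ on that ball. The same integral over all of $\mathbb R^3$ is then $\gtrsim N^{-3}$. Markov's inequality completes the proof. ∎

**Lemma S.3.** *With overwhelming probability, the following hold for all $k$, all $\hat\eta\in\mathcal B_4(KL)$ and all $z\in\mathcal K$:*
$$\mathcal B_k(KL)\subseteq\eta^k(\mathcal K)\subseteq\mathcal B_k(2L^2),$$
$$\|\nabla f_k(z)\|\lesssim L^2,\qquad \frac{\partial f_k}{\partial z_3}=-\frac{z_3}2+O\Big(\frac{L^2}{\sqrt k}\Big),$$
$$\|\nabla f_k(z)-\nabla f_{k/2}(z)\|\lesssim L^2/\sqrt k\qquad(k\ge8).$$

*Proof.* **Step 1: Bounds on the scores.** Let $\omega=(u,e_{S_k})$, and let $\Gamma_\eta$ be its diagonal covariance under $\mathbb P_\eta$. For $\eta\in\mathcal B_4(2L^2)$ we have $\Gamma_{\eta_0}\preceq2\Gamma_\eta$. The vector $m_k(\eta)$ is linear in $\omega$, so its true covariance is at most $2I$. By (S.1), w.o.p.

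$$\|P_am_k(\eta)\|^2\lesssim n_a,\qquad \eta\in\mathcal B_4(2L^2). \tag{S.8}$$

Now let $\eta\in\mathcal B_k(2L^2)$, so that $\|\Gamma_\eta^{-1}\Gamma_{\eta_0}-I\|_F\lesssim L^2$. Suppose that $\Upsilon=\omega^\top W\omega+\text{const}$ has mean zero and variance $s^2$ under $\mathbb P_\eta$. Then $s^2=2\|\Gamma_\eta^{1/2}W\Gamma_\eta^{1/2}\|_F^2$. By the Cauchy–Schwarz inequality, its true mean satisfies
$$|\mathbb E\Upsilon|=|\operatorname{tr}\{W(\Gamma_{\eta_0}-\Gamma_\eta)\}|\lesssim L^2s.$$
Its true variance is $O(s^2)$. Hence (S.1) gives, w.o.p.,

$$|\Upsilon|\lesssim L^2s. \tag{S.9}$$

Apply this with (S.4) and Lemma S.1, recalling that $k\le2C\le2n_a$. For $\eta\in\mathcal B_k(2L^2)$ we get

$$|\partial_a\ell_k(\eta)|\lesssim L^2\sqrt{n_a},\qquad|\partial_a\ell_k(\eta)-\partial_a\ell_{k/2}(\eta)|\lesssim L^2\sqrt{n_a/k}. \tag{S.10}$$

These bounds were proved for fixed $\eta$. On the event $\|(u,e)\|\le N$, every function involved has derivatives of size $N^{O(1)}$ in $\eta$. A union bound over a grid of polynomial size makes the bounds uniform in $\eta$ and $k$. We use this grid argument again below without further comment.

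**Step 2: The third coordinate.** Put $\tilde q_k=e^{\eta_e}q_k$. By (S.2) and (S.8), on $\mathcal B_4(2L^2)$ we have $|\partial_a\tilde q_k|\lesssim n_a$ and $|\partial_e\tilde q_k|\lesssim n$. Thus $\tilde q_k$ varies by $O(L^2\sqrt n)$ on that box, and
$$\tilde q_k(\hat\eta)=\tilde q_k(\eta_0)+O(L\sqrt n).$$
Since $q_k(\eta_0)\sim\chi^2_{\nu_k}$, w.o.p.
$$\tau_k=\log\{\tilde q_k(\hat\eta)/\nu_k\}=\eta_{0e}+O(L/\sqrt{\nu_k}).$$
This proves both inclusions. Furthermore,
$$q_k(\eta^k(z))=\nu_ke^{-z_3/\sqrt{\nu_k}}+O(L^2\sqrt n)=\nu_k-z_3\sqrt{\nu_k}+O(L^2\sqrt n).$$
Insert this and (S.10) into (S.3), and divide by $\sqrt{\nu_k}\asymp\sqrt{kn}$. Since $\nabla\log\pi$ is bounded near $\eta_0$, the formula for $\partial f_k/\partial z_3$ follows. It implies the other two bounds in the third coordinate.

**Step 3: The first two coordinates.** The bound $O(L^2)$ follows from (S.10). In the difference of the gradients, the prior terms cancel. What remains is $n_a^{-1/2}$ times
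$$\{\partial_a\ell_k(\eta^k)-\partial_a\ell_{k/2}(\eta^k)\}+\{\partial_a\ell_{k/2}(\eta^k)-\partial_a\ell_{k/2}(\eta^{k/2})\}.$$
The first term is $O(L^2\sqrt{n_a/k})$ by (S.10). In the second, the two arguments differ only in $\eta_e$, and by $O(L^2/\sqrt{kn})$. Equations (S.2), (S.3) and (S.8) give
$$|\partial_e\partial_a\ell_{k/2}|\le\|P_am_{k/2}\|\,\|m_{k/2}\|+n_a\lesssim\sqrt{n_an}$$
on $\mathcal B_4(2L^2)$. So the second term is also $O(L^2\sqrt{n_a/k})$. ∎

### S2.2 Technical Lemmas on the Algorithms

**Lemma S.4.** *Let $G$ be the gradient of Algorithm 1, or that of Algorithm 2 under the conditions of Theorem 1(iii), truncated as in Section 3.2. With overwhelming probability over $Y$, for all $\hat\eta\in\mathcal B_4(KL)$ and $z\in\mathcal K$,*
$$\|\mathbb E\{G(z)\mid Y\}-\nabla f(z)\|\lesssim\varepsilon/L^3.$$
*One draw takes expected time $\widetilde O(n\sqrt{k_\varepsilon})$ for Algorithm 1 and $O(n)$ for Algorithm 2.*

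*Proof.* We show that the untruncated gradient has this bias, and that its norm is $O(L^3)$ w.o.p. given the data. Its second moment is $N^{O(1)}$. By the Cauchy–Schwarz inequality, truncation then changes its mean by at most $e^{-cL^2}$.

*Algorithm 1.* The mean is $\nabla f_{k_\varepsilon}$. This equals $\nabla f$ if $k_\varepsilon=k^*$. Otherwise, summing the bounds of Lemma S.3 shows that the bias is $O(L^2/\sqrt{k_\varepsilon})=O(\varepsilon/L^3)$.

In coordinate $a$, the error that $w$ introduces into $\hat g_k-\hat g_{k/2}$ is
$$\frac{w^\top\Delta w-\operatorname{tr}\Delta}{2\sqrt{n_a}},\qquad \Delta=P_a\{V_k(\eta^k)-V_{k/2}(\eta^{k/2})\}P_a .$$
At the common argument $\eta^k$, Lemma S.1 gives
$$\|P_a(V_{k/2}-V_k)P_a\|_F^2\le\operatorname{tr}\{P_a(V_{k/2}-V_k)\}\lesssim n_a/k.$$
By (S.2), changing the argument to $\eta^{k/2}$ moves $V_{k/2}$ by $O(L^2/\sqrt{kn})=O(k^{-1/2})$ in operator norm. Hence $\|\Delta\|_F\lesssim\sqrt{n_a/k}$, and by (S.1) the error is $O(L^2/\sqrt k)$ w.o.p.

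In the third coordinate, the error is $O(L^2\sqrt{n/\nu_{k/2}})=O(L^2/\sqrt k)$ w.o.p. In the same way, $\hat g_4=O(L^2)$. With Lemma S.3, each of the $O(L)$ terms of $G$ is therefore $O(L^2)$. The expected time is
$$\sum_{k\le k_\varepsilon}k^{-1/2}\,\widetilde O(kn)=\widetilde O(n\sqrt{k_\varepsilon}).$$

*Algorithm 2.* The last assertion of Lemma S.1 gives $\mathbb E_\eta(s_a-\partial_a\ell_\Omega)^2\lesssim1$. By (S.9), w.o.p.

$$\partial_\alpha\ell_\Omega(\eta)=\tfrac12(e^{-\eta_\alpha}\|\alpha\|^2-R)+O(L^2)\qquad\text{on }\mathcal B_{k^*}(2L^2). \tag{S.11}$$

Let $r',r''$ be the values of $r=Z_\Omega u+e$ at the sampled cells. Then
$$T_\alpha=r'^\top r''-r'^\top(I-M')r''.$$

With overwhelming probability, $\|r\|_\infty\le L$. Given $r$, the first term has mean $\|\bar r\|^2$, where $\bar r$ is the vector of row means. By Hoeffding's inequality, it is w.o.p. within $O(L^3\sqrt R)$ of that mean. The vector $\bar r-\alpha$ is independent of $\alpha$, and its entries have variance $O(1/n)$. So w.o.p. $\|\bar r-\alpha\|\lesssim L$ and
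$$\|\bar r\|^2=\|\alpha\|^2+O(L^2).$$

For the second term, the number of sampled cells in any one column is a sum of independent Bernoulli variables with total mean at most $2/\kappa$. All these numbers are at most $L^2$ w.o.p. Given such positions, $r'$ and $r''$ are Gaussian with covariances of norm $O(L^2)$. The projection $I-M'$ has rank at most $2p$, so by (S.1) the second term is $O(L^4)$ w.o.p.

By Markov's inequality, for overwhelmingly most data this bound holds w.o.p. over the positions alone. The term never exceeds $RL^2$ when $\|r\|_\infty\le L$. Hence
$$\mathbb E(T_\alpha\mid Y)=\|\alpha\|^2+O(L^4).$$

By (S.11), the first coordinate of $G$ has bias $O(L^4/\sqrt n)$ and size $O(L^3)$ w.o.p. The second coordinate is treated in the same way. The third has bias $O(L^2/\sqrt n)$ by Lemma S.3, because $k^*\gtrsim n$. Finally, $L^4/\sqrt n\le\varepsilon/L^3$. ∎

**Lemma S.5.** *Under the conclusions of Lemmas S.3 and S.4, the point $z$ produced by Algorithm 3 has a law within $O(\varepsilon/L)$, in total variation, of the density on $\mathcal K$ proportional to $e^f$.*

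*Proof.* All probabilities here are conditional on the data and on $\hat\eta$. Let $F=\mathbb E\hat F$. Since $\|z\|\le2L^2$, Lemma S.4 gives
$$F(z)=f(z)-f(0)+O(\varepsilon/L).$$
Each summand of $\hat F$ is bounded by $2L^6$. By Hoeffding's inequality, $|\hat F(z)-F(z)|\le1/4$ with probability at least $1-2e^{-L^2/128}$. Since $\|\nabla f\|\le L^4$, w.o.p.
$$\sup F+\tfrac14\le F^*\le\sup F+\tfrac54 .$$

Fix such an $F^*$, a proposal $z$, and a value $\hat F_0$ within $1/4$ of $F(z)$. The first clipping is then inactive. Each factor in the product has mean
$$\mu=\tfrac12\{1+F(z)-\hat F_0\}+O(e^{-cL^2}).$$
As $\mathbb E\mu^J=e^{2(\mu-1)}$, the value $\hat F_0$ cancels. The acceptance probability at $z$ is therefore
$$e^{F(z)-F^*-1}+O(e^{-cL^2}).$$

The main term is bounded below by a constant within distance $L^{-4}$ of a maximizer of $f$. Its average over $\mathcal K$ is thus $\gtrsim L^{-18}$. So one of the $\lceil L^{20}\rceil$ proposals is accepted w.o.p., and the accepted point is within $e^{-cL^2}$ of the density proportional to $e^F$. That density is within $O(\varepsilon/L)$ of the one proportional to $e^f$. ∎

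### S2.3 Proof of Theorem 1

By Lemmas S.2 and S.3, the affine map $\eta^k$ carries the density proportional to $e^{f_k}$ on $\mathcal K$ to the $k$th subset posterior, conditioned on a set of mass at least $1-e^{-cL^2}$. The first two coordinates of this map are the same for all $k$.

*Part (i).* Summing the bounds of Lemma S.3 gives $\|\nabla f_k-\nabla f\|\lesssim L^2/\sqrt k$. Hence $f_k-f$ varies by $O(L^4/\sqrt k)$ on $\mathcal K$. The two normalized densities are within $O(L^4/\sqrt k)$ in total variation, and so are their marginals.

*Parts (ii) and (iii).* By Lemma S.5, the error is $O(\varepsilon/L)+e^{-cL^2}\le\varepsilon/2$. For every $Y$, Algorithm 3 spends $\widetilde O(n)$ time on $\hat\eta$ and makes $L^{O(1)}$ gradient draws in expectation. The time bounds follow from Lemma S.4, because
$$\sqrt{k_\varepsilon}\lesssim\min\{L^5/\varepsilon,\ \sqrt{N/n}\}.\qquad∎$$

## S3 Proof of Theorem 2

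### S3.1 Proof of Part (i)

Compare the true values $\eta_0=0$ and $\eta_0=(3KL/\sqrt R,0,0)$, with $b_0=0$. By Lemma S.2, the sampled $\eta_\alpha$ falls in two disjoint intervals under these two laws, each with probability at least $2/3-o(1)$. By Pinsker's inequality, the Kullback–Leibler divergence between the laws of the outputs is $\gtrsim1$.

Give the algorithm $\beta$ and $e$ in advance, and reveal $\alpha_i$ when it first receives a response from row $i$. Each query reveals at most one new row effect, which contributes $O(L^2/R)$ to the divergence. By the chain rule, the expected number of queries is $\gtrsim R/L^2\asymp n/L^2$.

For $\sigma_e^2$, compare $0$ with $(0,0,3KL/\sqrt{\nu_\Omega})$, and give the algorithm $u$ in advance. Each query now contributes $O(L^2/N)$. ∎

### S3.2 A Technical Lemma on Hidden Cells

A design in $\mathcal D(g,d)$ consists of $g$ disjoint copies of the following table. Its rows are $\mathcal I_1\cup\mathcal I_2$ and its columns are $\mathcal J_1\cup\mathcal J_2$, where
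$$|\mathcal I_1|=|\mathcal J_2|=d,\qquad|\mathcal J_1|=|\mathcal I_2|=2d.$$
The observed cells are $\mathcal I_1\times\mathcal J_1$, $\mathcal I_2\times\mathcal J_2$, and a perfect matching between $\mathcal I_1$ and $\mathcal J_2$. We call the matching cells *bridges*. The class contains all choices of the matchings and of the list orders.

Make these choices independently and uniformly, and take $b_0=0$ and $\eta_0=0$. It suffices to bound the number $T$ of queries on average over this random design.

A query names at most two levels. So there is a copy for which the number $T'$ of queries naming one of its levels satisfies $\mathbb ET'\le2\mathbb ET/g$. Fix that copy. Let $\mathbf v$ equal $d^{-1/2}$ on its bridges and zero elsewhere, and put $t=\mathbf v^\top e\sim N(0,1)$.

**Lemma S.6.** *Let $\phi$ be a function of the output with $|\phi|\le1$. Then*
$$|\mathbb E\{\phi\,(t^2-1)\}|\lesssim\mathbb ET/N,\qquad\{\mathbb E(\phi\,t)\}^2\lesssim\mathbb ET/N .$$

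*Proof.* Let $B$ be the number of bridges of the copy that the algorithm receives, and let $E_B$ be the sum of their errors. Condition on the design, the internal randomness, and all random terms other than these $d$ bridge errors. The algorithm then reveals independent standard normal variables adaptively. Hence $\mathbb EE_B^2=\mathbb EB$.

Given also what has been revealed, $t$ has mean $E_B/\sqrt d$, and $t^2-1$ has mean $(E_B^2-B)/d$. The two quantities in the lemma are therefore at most $2\mathbb EB/d$ and $\mathbb EB/d$. As $N\asymp gd^2$, it remains to prove that $\mathbb EB\le48\,\mathbb ET'/d$.

Index the bridge errors by their rows. All random terms of the model are then independent of the design, and we condition on them. *Mark* a bridge when a query returns it, or when one of its two levels has been named in at least $d/4$ queries. Include the marked bridges in the history. While fewer than $d/4$ bridges are marked, we claim that a query returns an unmarked bridge with conditional probability at most $4/d$.

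For a list query, the unmarked bridge is uniformly placed among more than $d$ unexamined positions, so the claim holds.

Consider a query for a cell $(i,j)\in\mathcal I_1\times\mathcal J_2$, where the bridges at $i$ and $j$ are unmarked. The matching is uniform among those that contain the marked bridges and avoid the cells found empty. Take such a matching containing $(i,j)$. It has at least $d-1-3d/4$ other unmarked bridges $(i',j')$ for which neither $(i,j')$ nor $(i',j)$ has been queried. Replacing $(i,j),(i',j')$ by $(i,j'),(i',j)$ gives another admissible matching, from which the original can be recovered. Hence $(i,j)$ is a bridge with probability at most $4/d$, proving the claim.

Let $B'$ be the number of marked bridges when this number first reaches $d/4$, or when the algorithm stops if that is earlier. At most $8T'/d$ marks arise from naming a level repeatedly. With the claim, this gives $\mathbb EB'\le12\,\mathbb ET'/d$. Finally, $B\le4B'$. ∎

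### S3.3 Proof of Part (ii)

If $d<\sqrt n$, then $N/\sqrt n\lesssim n$ and part (i) applies. So assume that $d\ge\sqrt n$, which gives $N\gtrsim n^{3/2}$. We show that the posterior is correlated with $t^2-1$.

Drop the subscript $\Omega$. Let $\Sigma_\eta=\operatorname{Cov}_\eta(y)$ and $\Psi_\eta=(M\Sigma_\eta M)^+$, so that $q=y^\top\Psi_\eta y$. Put
$$h(\eta)=\mathbf v^\top\Psi_\eta\mathbf v,\qquad\psi(\eta)=\mathbf v^\top\Psi_\eta y,\qquad\mathcal B=\mathcal B_{k^*}(2L^2).$$
By symmetry, $h$ is the same function for all designs in the class.

For each of the three derivatives, $\partial\Psi=-\Psi(\partial\Sigma)\Psi$ and $0\preceq\Psi^{1/2}(\partial\Sigma)\Psi^{1/2}\preceq I$. Also $\|\Psi\|\le\sigma_e^{-2}$. So on $\mathcal B$, the function $h$ and its first two derivatives are $O(1)$. Likewise, the derivatives of $\psi$ are centered Gaussian variables with variance $O(1)$. Thus w.o.p. $\psi$ varies by $O(L^3/\sqrt n)$ on $\mathcal B$.

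**Step 1: The gradient of $h$ does not vanish.** We have $M\mathbf v=\mathbf v-(\sqrt d/N)\mathbf 1$, $\mathbf v^\top\Sigma_0\mathbf v=3$ and $\|\Sigma_0\|\lesssim d$. By the Cauchy–Schwarz inequality,
$$h(0)\ge\frac{(\mathbf v^\top M\mathbf v)^2}{\mathbf v^\top M\Sigma_0M\mathbf v}\gtrsim\frac{(1-d/N)^2}{1+d^2/N}\gtrsim1 .$$

Let $\mathbf u$ equal $d^{-1/2}$ on $\mathcal I_1$ and $-d^{-1/2}$ on $\mathcal J_1$ in the fixed copy, and zero elsewhere. Then $Z\mathbf u=\mathbf v$ and $\|\mathbf u\|^2=3$, so $h(0)=\mathbf u^\top Z^\top\Psi_0\mathbf v$. Consequently,
$$-\partial_\alpha h(0)-\partial_\beta h(0)=\|Z^\top\Psi_0\mathbf v\|^2\ge h(0)^2/3\gtrsim1 .$$

Define
$$\varphi(\eta)=\sqrt n\,\{\eta_\alpha\,\partial_\alpha h(0)+\eta_\beta\,\partial_\beta h(0)\},$$
clipped to $[-L^3,L^3]$. On $\mathcal B$ we have $|\varphi|\lesssim L^2$, so the clipping is inactive there. Taylor's formula gives

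$$h=h(0)+\varphi/\sqrt n+O(L^2n^{-3/4})\qquad\text{on }\mathcal B. \tag{S.12}$$

**Step 2: The posterior depends on $t^2$.** Let a subscript $*$ denote the posterior conditioned on $\mathcal B$, and put $\Phi(y)=\mathbb E_*\varphi$. The first and second derivatives of $\ell$ with respect to $y$, in the direction $\mathbf v$, are $-\psi$ and $-h$. Gaussian integration by parts in $t$ gives
$$\mathbb E\{\Phi(y)(t^2-1)\}=\mathbb E\,\partial_{\mathbf v}^2\Phi
=\mathbb E\Big[-\operatorname{Cov}_*(\varphi,h)+\operatorname{Cov}_*\{\varphi,(\psi-\mathbb E_*\psi)^2\}\Big].$$

The second covariance is $O(L^8/n)$ w.o.p. It is always at most $N^{O(1)}\|y\|^2$, so the exceptional event contributes negligibly. By (S.12),
$$\operatorname{Cov}_*(\varphi,h)=\operatorname{Var}_*(\varphi)/\sqrt n+O(L^4n^{-3/4}).$$

Choose $a$ with $|\partial_ah(0)|\gtrsim1$, and condition on the other two coordinates of $\eta$. By (S.10), w.o.p. the conditional density of $\sqrt n\,\eta_a$ has logarithmic derivative $O(L^2)$ on its support, an interval of length at least one. This density is therefore $O(L^2)$, so its variance is $\gtrsim L^{-4}$. Hence $\operatorname{Var}_*(\varphi)\gtrsim L^{-4}$ w.o.p., and

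$$|\mathbb E\{\Phi(y)(t^2-1)\}|\gtrsim L^{-4}n^{-1/2}. \tag{S.13}$$

**Step 3: Conclusion.** Let $\tilde\eta$ be the output of an $\varepsilon$-sampler. Given the design and $Y$, it is independent of $t$. We have $|\varphi|\le L^3$, and $|t|\le L$ w.o.p. By Lemma S.2, replacing $\Phi(y)$ by $\varphi(\tilde\eta)$ changes the expectation in (S.13) by $O(L^5\varepsilon+e^{-cL^2})$.

This change is $o(L^{-4}n^{-1/2})$, because $\varepsilon\le L^{-10}n^{-1/2}$. Lemma S.6 with $\phi=\varphi(\tilde\eta)/L^3$ now gives $\mathbb ET\gtrsim N/(L^7\sqrt n)$. ∎

### S3.4 Proof of Part (iii)

Let $g=1$, and put $I_\eta=\mathbf 1^\top\Sigma_\eta^{-1}\mathbf 1$. Then
$$I_0=\min_u\{\|\mathbf 1-Zu\|^2+\|u\|^2\},\qquad\Sigma_0^{-1}\mathbf 1=\mathbf 1-Z\hat u,$$
where $\hat u$ is the minimizer. By symmetry, $\hat u$ takes one value $u_1$ on $\mathcal I_1\cup\mathcal J_2$ and one value $u_2$ on $\mathcal J_1\cup\mathcal I_2$. The objective becomes
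$$4d^2(1-u_1-u_2)^2+d\{(1-2u_1)^2+2u_1^2+4u_2^2\}.$$
As $d\to\infty$, we get $u_1\to3/5$, $u_2\to2/5$ and $I_0/d\to7/5$. The standard normal variable $\zeta=\mathbf 1^\top\Sigma_0^{-1}y/\sqrt{I_0}$ therefore satisfies
$$\operatorname{Cov}(\zeta,t)=\frac{\sqrt d\,(1-2u_1)}{\sqrt{I_0}}\longrightarrow-\frac1{\sqrt{35}} .$$

Given $\eta$, the posterior of the intercept is $N(\mathbf 1^\top\Sigma_\eta^{-1}y/I_\eta,\ 1/I_\eta)$. On $\mathcal B$ we have $I_\eta/I_0=1+O(L^2/\sqrt n)$. The derivatives of $\mathbf 1^\top\Sigma_\eta^{-1}y$ in $\eta$ are centered Gaussian variables with variance $O(I_0)$. So w.o.p. this quantity varies by $O(L^3\sqrt{I_0/n})$ on $\mathcal B$. With Lemma S.2, the posterior of $\sqrt{I_0}\,b$ is w.o.p. within $o(1)$ of $N(\zeta,1)$ in total variation.

For an exact posterior draw $b$, it follows that
$$\mathbb E\{\operatorname{sign}(b)\,t\}\longrightarrow-\frac1{\sqrt{35\pi}}<-0.095 .$$
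By the Cauchy–Schwarz inequality, using the output $\tilde b$ of an $\varepsilon$-sampler changes this expectation by at most $2\sqrt\varepsilon$. For $\varepsilon=10^{-3}$ this is less than $0.064$. Thus $|\mathbb E\{\operatorname{sign}(\tilde b)\,t\}|\ge0.03$ for large $d$, and Lemma S.6 gives $\mathbb ET\gtrsim N$. ∎
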